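# Noisy SGD as a Bayesian Sampler: From Maximum Margin to Guess and Check

Claude

*Autonomous unpublished manuscript*

## Abstract

A proposed explanation for the generalization of neural networks is that training behaves like Guess and Check, which draws Gaussian weights until they fit the training set. Whether a standard gradient method produces this Bayesian posterior in classification has remained open, and the known limit theorems point to maximum margin instead. We show that any constant amount of isotropic gradient noise changes the answer, for every constant step size and batch size, with no weight decay. For linear classifiers, the rescaled last iterate converges to the Guess and Check law at a polynomial rate. On linearly separable data, it converges in total variation from every initialization for two-layer leaky ReLU networks with fixed output weights, and for normalized deep ReLU networks with a linear skip connection. For fully trained leaky ReLU networks of any depth, clipped noisy SGD started from any large interpolator mixes to this law on a connected component of the interpolating set. When that set is connected, we give a necessary and sufficient condition for convergence from an arbitrary initialization.

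## 1 Introduction

An overparametrized classifier can fit its training set in many ways, and its test error depends on which one is selected. Two descriptions of this selection compete. In the first, the optimizer has an implicit bias towards large margins (Soudry et al., 2018; Lyu and Li, 2020). In the second, it returns a typical interpolator, and generalization comes from the large volume that simple functions occupy in parameter space (Valle-Pérez et al., 2019; Chiang et al., 2023).

The second description has an exact form. *Guess and Check* (G&C) samples the Gaussian prior conditioned on zero training error. Mingard et al. (2021) asked whether Stochastic Gradient Descent (SGD) is a Bayesian sampler in this sense, and found approximate agreement in experiments. Buzaglo et al. (2024) proved generalization bounds for random interpolators, leaving open their connection to gradient training. To our knowledge, convergence to G&C has not been proved for any unregularized constant-step gradient method, even in linear classification.

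We prove it for SGD with additive Gaussian noise. Our contributions are as follows:

1. For linear logistic regression, the last iterate converges to G&C at an explicit polynomial rate (Theorem 1).
2. For homogeneous networks, including leaky ReLU networks of any depth, the iterates mix to G&C within each connected component of the interpolating set (Theorem 2). When this set is connected, a vanishing normalized margin is the only obstruction to convergence (Theorem 3).
3. We rule out this obstruction for a class of nonconvex, nonsmooth networks, which gives convergence in total variation from every initialization (Theorem 4).

The limit does not depend on the step size, batch size, loss, clipping threshold or noise level. In particular, it has no discretization bias.

## 2 Background and Related Work

### 2.1 Guess and Check

**Definition.** For data $(x_i,y_i)_{i\le n}$ with $y_i=\pm1$ and a model $f(w;x)$ with $w\in\mathbb R^d$, $d\ge2$, set
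$$q_i(w)=y_if(w;x_i),\qquad m(w)=\min_i q_i(w),\qquad \Omega=\{w:m(w)>0\}.$$
Let $\mu=\mathcal N(0,I_d)$. The G&C law is $\pi=\mu(\cdot\mid\Omega)$. It is the posterior when the labels come from a teacher drawn from $\mu$.

**Known comparisons.** Peleg and Hein (2024) and Alexander et al. (2025) exhibit differences between G&C and noiseless gradient training. An exact correspondence is known in linear *regression*, where gradient descent projects a Gaussian initialization onto the interpolators (Matthews et al., 2017). In linear classification, Di Gennaro et al. (2026) show that the rescaled logistic *posterior* tends to $\pi$ as the prior widens. Our results concern the iterates of an algorithm that is given no prior.

### 2.2 Limits of Gradient Methods

**Maximum margin.** On separable data, linear logistic regression converges in direction to the max-margin classifier. This holds for gradient descent (Soudry et al., 2018) and for SGD with a small constant step (Nacson et al., 2019). For homogeneous networks that have fitted the data, gradient flow converges in direction to a KKT point of the margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020).

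**Langevin algorithms.** Noisy gradient methods approximate Gibbs measures when the potential is confining and the step is small (Welling and Teh, 2011; Raginsky et al., 2017). At a constant step they are generally biased (Brosse et al., 2018). Projected variants handle convex constraints (Bubeck et al., 2018; Lehec, 2023). In our setting the loss is bounded on a cone of infinite volume, so there is no Gibbs probability measure. HaoChen et al. (2021) observed a similar phenomenon in overparametrized regression.

## 3 The Limit Law of Noisy SGD

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathrm{TV}$ for total variation and $W_2$ for the Wasserstein distance. For a connected component $\Omega_c$ of $\Omega$, let $\pi_c=\mu(\cdot\mid\Omega_c)$.

### 3.1 Noisy SGD

Let $\ell$ be the loss, $\psi=-\ell'$, and $g_i$ the gradient of $q_i$. Fix $\gamma,\sigma,\omega>0$ and $w_0\in\mathbb R^d$. We study
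$$w_{t+1}=w_t+D_t+\sigma\xi_{t+1},\qquad D_t=\frac\gamma b\sum_{i\in\mathcal B_t}\mathrm{clip}_\omega\big(\psi(q_i(w_t))\,g_i(w_t)\big).\tag{1}$$
The batches $\mathcal B_t$ are uniform subsets of size $b$, the $\xi_t$ have law $\mu$, and all are independent. Here $\mathrm{clip}_\omega(z)=z\min(1,\omega/|z|)$.

This is the update of DP-SGD (Abadi et al., 2016), with batches of fixed size. If per-sample gradients are bounded and $\omega$ is large, clipping is inactive and (1) is ordinary SGD plus noise. We follow the rescaled iterate
$$U_t=\frac{w_t}{\sigma\sqrt t},\qquad \nu_t=\mathrm{Law}(U_t).$$
For a homogeneous model, $U_t$ and $w_t$ define the same classifier.

### 3.2 Warm-up: Linear Classifiers

**Theorem 1.** *Let $f(w;x)=\langle w,x\rangle$ with $|x_i|\le1$, and suppose that $y_i\langle v,x_i\rangle\ge\beta>0$ for a unit vector $v$ and all $i$. Run (1) from $w_0=0$ with the logistic loss and no clipping. Put $\Xi=\gamma+\gamma^2+d\sigma^2$. For an absolute constant $C$ and all $t\ge3$,*
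$$\boxed{W_2^2(\nu_t,\pi)\le C\,\frac{n\,\Xi^{3/2}}{\gamma\beta^2\sigma^2}\cdot\frac{\log t}{\sqrt t}}$$

*Proof.* We couple $w_t$ with a Brownian motion reflected in $\overline\Omega$. See Appendix A. ∎

Thus the limits $t\to\infty$ and $\sigma\to0$ do not commute. Small-step SGD selects the max-margin direction when $\sigma=0$, and a uniformly random separating direction for every $\sigma>0$.

### 3.3 Homogeneous Networks

**Assumptions.** Call $u\in\partial\Omega$ *regular* if exactly one $q_i$ vanishes at $u$, this $q_i$ is $C^\infty$ near $u$, and $\nabla q_i(u)\ne0$. Let $\Sigma$ be the closed set of the other boundary points.

- **(A1)** Each $q_i$ is locally Lipschitz, semialgebraic and positively homogeneous of degree $L\ge1$, and $\Omega\neq\emptyset$. The map $g_i$ is a measurable selection of its Clarke subdifferential.
- **(A2)** We have $\psi\ge0$, $\psi_0:=\inf_{z\le0}\psi(z)>0$, and $\psi(z)\le Ce^{-cz}$ for $z\ge0$ and some $C,c>0$.
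- **(A3)** The set $\Sigma$ lies in a semialgebraic set of dimension at most $d-2$.

Assumption (A1) gives $|g_i(w)|\le G|w|^{L-1}$ for some $G$, and Euler's identity $\langle g_i(w),w\rangle=Lq_i(w)$ (Lyu and Li, 2020). The logistic, exponential and hinge losses satisfy (A2). Theorem 4 also uses a common ascent direction.

- **(A4)** We have $L=1$, and there are a unit vector $v$ and $\beta>0$ with $\langle g_i(w),v\rangle\ge\beta$ for all $i$ and $w$.

**Proposition 1.** *Suppose that the inputs are nonzero and pairwise non-parallel. The following bias-free models satisfy (A3), and satisfy (A1) whenever they can fit the data.*

*(i) Leaky ReLU networks of any depth, with hidden widths at least two and all layers trained.*

*(ii) Two-layer leaky ReLU networks of width at least two, with fixed nonzero output weights.*

*(iii) The models $\langle\theta,x\rangle+N(W;x)/|W|^{k-1}$, where $N$ is a ReLU network of depth $k$ and all of $(\theta,W)$ is trained.*

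*Models (ii) and (iii) satisfy (A4) on linearly separable data. In (i), $\Omega$ is connected if there is a single hidden layer of width at least $2n$. It is also connected if the inputs are linearly independent and the hidden widths strictly decrease.*

*Proof.* See Appendix B.5. ∎

Appending a constant coordinate makes distinct inputs non-parallel and supplies first-layer biases.

**Mixing.** The max-margin theorems for deep networks start from parameters that fit the data. The next result is their counterpart under noise.

**Theorem 2.** *Assume (A1)–(A3). Let $K\subset\Omega_c$ be compact and $\varepsilon>0$. There is $M_0$ such that, for every $M_1\ge M_0$ and all sufficiently large $s$,*
$$\boxed{\sup_{u\in K}\ \sup_{M_0s\le t\le M_1s}\mathrm{TV}\big(\mathrm{Law}(U_t\mid U_s=u),\,\pi_c\big)\le\varepsilon}$$

*Proof.* We give the idea here and the full argument in Appendix B.2. On the clock $\log t$, the process $U_t$ is an Ornstein–Uhlenbeck process plus a gradient push. The push is exponentially small inside $\Omega$. Near a regular boundary point it points along the normal, whichever batch is drawn. The step size, batch, loss and clipping change only its length, so the limit is a normal reflection. Corners, kinks and degenerate points need no analysis, because (A3) gives them zero capacity. ∎

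Since (1) is time-homogeneous, Theorem 2 describes training started from any sufficiently large multiple of any interpolator.

**Arbitrary initialization.** We call a run *non-degenerate* if
$$\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \frac1T\sum_{T<t\le2T}\mathbb P\big(|m(U_t)|\le\eta\big)=0.\tag{ND}$$

**Theorem 3.** *Assume (A1)–(A3), and let $w_0$ be arbitrary.*

*(a) Negative normalized margins disappear: for every $\eta>0$,*
$$\frac1T\sum_{T<t\le2T}\mathbb P(m(U_t)\le-\eta)\to0.$$

*(b) The part with positive margin follows G&C: for every compact $K\subset\Omega_c$ of positive volume,*
$$\frac1{\log T}\sum_{t\le T}\frac1t\,\sup_{Z\subset K}\big|\nu_t(Z)-\nu_t(K)\,\pi(Z\mid K)\big|\to0.$$

*(c) If $\Omega$ is connected, then $\mathrm{TV}(\nu_t,\pi)\to0$ if and only if (ND) holds.*

*Proof.* See Appendices B.1 and B.3. ∎

Condition (ND) does not follow from (A1)–(A3), as the example in Appendix B.4 shows. It does follow once (A4) is added.

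**Theorem 4.** *Assume (A1)–(A4). For every initialization, step size, batch size, clipping threshold and noise level $\sigma>0$,*
$$\boxed{\mathrm{TV}\Big(\mathrm{Law}\Big(\frac{w_t}{\sigma\sqrt t}\Big),\ \mathcal N(0,I_d)\big(\cdot\mid\text{zero training error}\big)\Big)\longrightarrow0}$$
*Moreover, $\frac1{\log T}\sum_{t\le T}h(U_t)/t\to\pi(h)$ in $L^2$ for every bounded measurable $h$.*

*Proof.* See Appendix B.4. ∎

**Implicit bias.** Under Theorem 4, any guarantee on the test error of Gaussian G&C holds asymptotically for the last iterate. Taking $h(u)=\operatorname{sign}f(u;x)$ shows that one run also computes the posterior vote at $x$. For linear models, the coordinates of $u/|u|$ give the Bayes point of Herbrich et al. (2001).

## 4 Conclusion

Maximum margin and Guess and Check are both limits of SGD, and persistent isotropic noise decides between them. Two points stand out:

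- The Gaussian prior need not be imposed by initialization or weight decay. It emerges from the accumulated noise.
- Mini-batching and a constant step do not bias the limit. They act only at the boundary of the interpolating set, along its normal.

## 5 Discussion

**Scope.** The noise in (1) is injected, and we make no such claim for noiseless SGD. For the networks of Proposition 1(i), Theorems 2 and 3 apply, but we do not prove (ND). Convergence from every initialization therefore remains open for them. Plain ReLU networks without a skip connection can violate (A3), since their output can vanish on an open set of parameters.

**Time scales.** Only Theorem 1 is quantitative. For networks, the mixing time depends on the geometry of $\Omega$, and we do not claim that it is polynomial.

## References

- Abadi et al. (2016). Deep learning with differential privacy. *CCS*.
- Alexander, Slutzky, Ran-Milo, Cohen (2025). Do neural networks need gradient descent to generalize? A theoretical study.
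- Barles, Souganidis (1991). Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*.
- Brosse, Durmus, Moulines (2018). The promises and pitfalls of stochastic gradient Langevin dynamics. *NeurIPS*.
- Brutzkus, Globerson, Malach, Shalev-Shwartz (2018). SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*.
- Bubeck, Eldan, Lehec (2018). Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.*
- Buzaglo et al. (2024). How uniform random weights induce non-uniform bias. *ICML*.
- Chiang et al. (2023). Loss landscapes are all you need. *ICLR*.
- Di Gennaro, Chakraborty, Zhivotovskiy (2026). Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920.
- Fournier, Printems (2010). Absolute continuity for some one-dimensional processes. *Bernoulli*.
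- Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*
- HaoChen, Wei, Lee, Ma (2021). Shape matters: understanding the implicit bias of the noise covariance. *COLT*.
- Herbrich, Graepel, Campbell (2001). Bayes point machines. *JMLR*.
- Ji, Telgarsky (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Ladyzhenskaya, Solonnikov, Ural'tseva (1968). *Linear and Quasi-linear Equations of Parabolic Type*.
- Lehec (2023). The Langevin Monte Carlo algorithm in the non-smooth log-concave case. *Ann. Appl. Probab.*
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Matthews, Hron, Turner, Ghahramani (2017). Sample-then-optimize posterior sampling for Bayesian linear models. *NeurIPS workshop*.
- Mingard, Valle-Pérez, Skalse, Louis (2021). Is SGD a Bayesian sampler? Well, almost. *JMLR*.
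- Nacson, Srebro, Soudry (2019). Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. *AISTATS*.
- Nguyen (2019). On connected sublevel sets in deep learning. *ICML*.
- Peleg, Hein (2024). Bias of stochastic gradient descent or the architecture. *ICML*.
- Raginsky, Rakhlin, Telgarsky (2017). Non-convex learning via stochastic gradient Langevin dynamics. *COLT*.
- Soudry et al. (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Stroock, Varadhan (1971). Diffusion processes with boundary conditions. *Comm. Pure Appl. Math.*
- Tanaka (1979). Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.*
- Valle-Pérez, Camargo, Louis (2019). Deep learning generalizes because the parameter-function map is biased towards simple functions. *ICLR*.
- Welling, Teh (2011). Bayesian learning via stochastic gradient Langevin dynamics. *ICML*.
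- Yomdin, Comte (2004). *Tame Geometry with Application in Smooth Analysis*.

# Supplementary Materials

Throughout, we write
$$D_t=\sum_i\lambda_{t,i}\,g_i(w_t),\qquad \lambda_{t,i}=\frac\gamma b\,\mathbf 1_{i\in\mathcal B_t}\min\Big(\psi(q_i(w_t)),\frac{\omega}{|g_i(w_t)|}\Big)\ge0.$$

## A Linear Classifiers

We prove Theorem 1. Here $C,c$ are absolute constants and $\omega=\infty$. Let $z_i=y_ix_i$ and $\Lambda_k=\sum_i\lambda_{k,i}$, so that $|D_k|\le\Lambda_k\le\gamma$.

**Total push.** Since $z\psi(z)\le1/2$, we have $2\langle w_k,D_k\rangle\le\gamma$ and hence $\mathbb E|w_t|^2\le\Xi t$. Therefore
$$\beta\sum_{k<t}\mathbb E\Lambda_k\le\mathbb E\langle w_t,v\rangle\le\sqrt{\Xi t}.\tag{2}$$

**Distance to the cone.** We use a drift argument as in Hajek (1982). Let $p_k$ be the projection of $w_k$ on $\overline\Omega$, let $\rho_k=|w_k-p_k|$, and put $a=\gamma\beta/n\le\sqrt\Xi$.

If $m(w_k)<0$, then $w_k+|m(w_k)|v/\beta\in\overline\Omega$, so $|m(w_k)|\ge\beta\rho_k$. The most violated constraint then has expected weight at least $\gamma/(2n)$. As $\langle p_k,D_k\rangle\ge0$,
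$$\mathbb E[\rho_{k+1}^2\mid w_k]\le\rho_k^2+2\mathbb E[\langle w_k,D_k\rangle\mid w_k]+\gamma^2+d\sigma^2\le\rho_k^2-a\rho_k+\Xi.$$
When $\rho_k\ge2\Xi/a$, this gives $\mathbb E[\rho_{k+1}-\rho_k\mid w_k]\le-a/4$.

The increments of $\rho_k$ are bounded by $\gamma+\sigma|\xi_{k+1}|$, which has sub-Gaussian norm at most $C\sqrt\Xi$. Take $\theta=ca/\Xi$ with $c$ small. The inequality $e^x\le1+x+x^2e^{|x|}$ yields
$$\mathbb E[e^{\theta(\rho_{k+1}-\rho_k)}\mid w_k]\le1-\theta a/4+C\theta^2\Xi\le1\qquad\text{if }\rho_k\ge2\Xi/a.$$
Otherwise $\mathbb E[e^{\theta\rho_{k+1}}\mid w_k]\le C$. Thus $\mathbb Ee^{\theta\rho_k}\le1+Ck$ and $\mathbb Ee^{\theta\max_{k\le t}\rho_k}\le Ct^2$.

Write $\xi_{k+1}=B_{k+1}-B_k$ for a Brownian motion $B$, and interpolate by $w_s=w_k+(s-k)D_k+\sigma(B_s-B_k)$ on $[k,k+1]$. The largest displacement within a step has $L^2$ norm at most $C\sqrt{\Xi\log t}$. Hence $\rho^*=\sup_{s\le t}\mathrm{dist}(w_s,\overline\Omega)$ satisfies
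$$\|\rho^*\|_{L^2}\le C(\Xi/a)\log t.\tag{3}$$

**Coupling.** We couple synchronously, as Bubeck et al. (2018) do for projected Langevin. By Tanaka (1979), there is a unique process $X_s=\sigma B_s+J_s$ in the convex set $\overline\Omega$, started at $0$, where $J$ has bounded variation and moves along inward normals.

Since $\Omega$ is a cone, $e^{-\tau/2}X_{e^\tau}/\sigma$ is a reflected Ornstein–Uhlenbeck process, and its law does not depend on $\tau$. A Langevin diffusion reflected in a convex set leaves the restricted Gibbs measure invariant (Lehec, 2023), which here is $\pi$. The invariant law is unique because synchronous coupling contracts. So $X_t/(\sigma\sqrt t)$ has law $\pi$.

An inward unit normal $\mathbf n$ at $x$ is a nonnegative combination of the $z_i$ orthogonal to $x$. Therefore
$$\langle x,\mathbf n\rangle=0,\qquad\langle v,\mathbf n\rangle\ge\beta,\qquad-\langle w,\mathbf n\rangle\le\mathrm{dist}(w,\overline\Omega)\quad\text{for all }w.$$
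In particular, the total variation $|J|_t\le\langle v,X_t-\sigma B_t\rangle/\beta$ has $L^2$ norm at most $2\sqrt{\Xi t}/\beta$.

The process $w-X$ has bounded variation, and $\langle X_s,D_k\rangle\ge0$. The chain rule gives
$$\mathbb E|w_t-X_t|^2\le\sum_{k<t}\mathbb E\big[2\langle w_k,D_k\rangle+|D_k|^2\big]+2\,\mathbb E\big[\rho^*|J|_t\big].$$
Splitting the margins at $\log t$ shows that $\langle w_k,D_k\rangle\le\Lambda_k\log t+\gamma(\log t)/t$. Also $|D_k|^2\le\gamma\Lambda_k$ and $\Xi/a\ge1+\gamma$. By (2) and (3), the right side is at most $C(\Xi/a)\log t\,\sqrt{\Xi t}/\beta$. Dividing by $\sigma^2t$ proves the theorem. ∎

## B Homogeneous Networks

Replacing $w$ by $w/\sigma$ rescales $\gamma$ and $\psi$ and preserves the assumptions, so we take $\sigma=1$. Constants may now depend on the model and the algorithm. We have $|D_k|\le\gamma\omega$ and
$$U_{k+1}=\sqrt{\tfrac k{k+1}}\,U_k+\frac{D_k+\xi_{k+1}}{\sqrt{k+1}}.\tag{4}$$
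Let $Q_\tau$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\frac12(\Delta-u\cdot\nabla)$. Without $D_k$, equation (4) is exactly this process sampled at the times $\log k$.

We will use the following consequence of (A1) and (A2). If $U_k$ stays bounded and $q_i(U_k)\ge c>0$, then sample $i$ contributes $O(k^{-2})$ to $D_k$.

### B.1 Norm and Negative Margins

**Lemma 1.** *We have $\sup_{t\ge1}\mathbb E|U_t|^2<\infty$, and Theorem 3(a) holds.*

*Proof.* Euler's identity gives $\langle w_t,D_t\rangle=L\sum_i\lambda_{t,i}q_i(w_t)$. By (A2), the positive terms sum to at most a constant. If $q_i(U_t)\le-\eta$ and $|U_t|\le R$, then
$$\mathbb E[\lambda_{t,i}\mid w_t]\,|q_i(w_t)|\ge\frac\gamma n\min\Big(\psi_0,\frac{\omega}{G(R\sqrt t)^{L-1}}\Big)\eta\,t^{L/2}\ge c_{\eta,R}\sqrt t.$$
With $p_t=\mathbb P(m(U_t)\le-\eta,\ |U_t|\le R)$, we obtain
$$\mathbb E|w_{t+1}|^2\le\mathbb E|w_t|^2+C-c_{\eta,R}\sqrt t\,p_t.$$
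This gives the moment bound, and also $\sum_{T<t\le2T}p_t=O(\sqrt T)$. Since $\mathbb P(|U_t|>R)\le C/R^2$, letting $R\to\infty$ concludes. ∎

### B.2 Proof of Theorem 2

**Lemma 2.** *Let $K_1\subset\Omega$ be compact and $\varepsilon>0$. For every small enough $\tau_0>0$, as $s\to\infty$ and $t/s\to e^{\tau_0}$,*
$$\limsup\ \sup_{u\in K_1}\mathrm{TV}\big(\mathrm{Law}(U_t\mid U_s=u),Q_{\tau_0}(u,\cdot)\big)\le\varepsilon.$$

*Proof.* Let $K_2\subset\Omega$ be a compact neighborhood of $K_1$, and replace $D_k$ by $D_k\mathbf 1_{U_k\in K_2}$. The modified chain agrees with (4) until it leaves $K_2$. Its path law has relative entropy $O(\sum_{k\ge s}k^{-4})=o(1)$ with respect to the chain with no push. For small $\tau_0$, the latter leaves $K_2$ with probability at most $\varepsilon$. Finally, $Q_{\log(t/s)}(u,\cdot)\to Q_{\tau_0}(u,\cdot)$ in total variation, uniformly on $K_1$. ∎

The next lemma is the main step. It uses one-sided test functions, in the tradition of Stroock and Varadhan (1971) and Barles and Souganidis (1991).

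**Lemma 3.** *Let $A\ge1$ and $\varepsilon\in(0,1)$. There is $S_0$ such that the following holds for every $S\ge S_0$, every compact $K_1\subset\Omega_c$ and every $h\in C_c^\infty(\Omega_c;[0,1])$. As $s\to\infty$,*
$$\int\mathbb E\big[h(U_{\lfloor e^Ss\rfloor})\mid U_s=u\big]\,\nu(du)\ge\nu(K_1)\,\pi_c(h)-7\varepsilon-o(1),$$
*uniformly over sub-probability measures $\nu\le A\mu$ supported in $K_1$.*

*Proof.* **Step 1: the horizon.** Choose a connected finite union $E$ of open balls with $\overline E\subset\Omega_c$ and $A\mu(\Omega_c\setminus E)\le\varepsilon/2$. The measure $\mu|_E$ has a finite Poincaré constant $C_E$. Set $S_0=4C_EA/\varepsilon^2$, and fix $S\ge S_0$.

**Step 2: a cutoff around the singular set.** Let $\mathcal O=\mathbb R^d\setminus\Sigma$. We claim that there is a Lipschitz $\chi:\mathbb R^d\to[0,1]$, compactly supported in $\mathcal O$, with
$$\int(1-\chi^2)\,d\mu+\frac S2\int|\nabla\chi|^2d\mu\le\frac\varepsilon A.\tag{5}$$
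A bounded semialgebraic set of dimension at most $d-2$ is covered by $O(\eta^{2-d})$ balls of radius $\eta$ (Yomdin and Comte, 2004, Ch. 5). So the $\eta$-neighborhood of $\Sigma$ has volume $O(\eta^2)$ within any fixed ball.

Truncate the function $\log(\mathrm{dist}(u,\Sigma)/\eta^2)/\log(1/\eta)$ to $[0,1]$. Summing over dyadic shells, its Dirichlet energy in that ball is $O(1/\log(1/\eta))$. It also tends to $1$ almost everywhere as $\eta\to0$. Multiply it by a $1$-Lipschitz radial cutoff of large radius, and then take $\eta$ small. This gives (5).

**Step 3: a smooth comparison domain.** Let $\Gamma=\partial\Omega_c\setminus\Sigma$. Near each point of $\Gamma$, the set $\Omega_c$ equals $\{q_i>0\}$ for the active index $i$. Use a partition of unity on $\mathcal O$ to glue these functions $q_i$ with the constant $1$ on $\Omega_c$ and the constant $-1$ outside $\overline{\Omega_c}$. The result $r\in C^\infty(\mathcal O)$ satisfies
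$$\{r>0\}=\Omega_c,\qquad\{r=0\}=\Gamma,\qquad\nabla r=\nabla q_i\ne0\ \text{ on }\Gamma.$$

Choose a compact $\mathcal K\subset\mathcal O$ whose interior contains $K_1$, $\overline E$, $\operatorname{supp}h$ and $\operatorname{supp}\chi$. Take $\chi_1\in C_c^\infty(\mathcal O;[0,1])$ equal to $1$ near $\mathcal K$, and put $\vartheta=(1-\chi_1)(1+r^2)$. By Sard's theorem, $r/\vartheta$ has a regular value $c_1\ge1$ on $\{\vartheta>0\}$.

Let $\mathcal D=\{r>c_1\vartheta\}$. It is a bounded subset of $\Omega_c$ that coincides with $\Omega_c$ near $\mathcal K$. Its boundary is smooth: where $\vartheta>0$ this follows from the choice of $c_1$, and where $\vartheta=0$ we have $\nabla\vartheta=0$ and $\nabla r\ne0$.

Let $Y$ be the diffusion with generator $\mathcal L$, normally reflected in $\overline{\mathcal D}$. Its semigroup $P_\tau$ is self-adjoint on $L^2(\mathcal D,\mu)$, with Dirichlet form $\frac12\int_{\mathcal D}|\nabla\cdot|^2d\mu$.

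**Step 4: mixing in this domain.** Let $\rho=P_S(d\nu/d\mu)$, extended by zero outside $\mathcal D$. Then $0\le\rho\le A$, and the spectral theorem gives $\int_{\mathcal D}|\nabla\rho|^2d\mu\le A/S$. If $\bar\rho$ is the mean of $\rho$ on $E$, then
$$\int_{\Omega_c}|\rho-\bar\rho|\,d\mu\le\sqrt{C_EA/S}+A\mu(\Omega_c\setminus E)\le\varepsilon.$$
Since $\int\rho\,d\mu=\nu(K_1)$, we get $|\bar\rho\,\mu(\Omega_c)-\nu(K_1)|\le\varepsilon$. Hence
$$\int P_Sh\,d\nu=\int h\rho\,d\mu\ge\nu(K_1)\pi_c(h)-2\varepsilon.\tag{6}$$

**Step 5: killing near $\partial\mathcal K$.** Take a smooth $V\ge0$ that vanishes on $\operatorname{supp}\chi$ and is positive on $\partial\mathcal K$. Define
$$P^j_\tau h(u)=\mathbb E_u\big[h(Y_\tau)\,e^{-j\int_0^\tau V(Y)}\big].$$
On the compact set $[0,S]\times(\partial\mathcal K\cap\overline{\mathcal D})$, these continuous functions decrease to zero as $j\to\infty$. By Dini's theorem, we can fix $j$ so that $H(\tau,u)=P^j_\tau h(u)$ is at most $\varepsilon$ there.

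Killing costs little. We have $0\le P_Sh-P_S^jh\le1-P^j_S1$. Since $V\chi=0$, the spectral theorem and $e^{-x}\ge1-x$ give
$$\int_{\mathcal D}P^j_S1\,d\mu\ge\int_{\mathcal D}\chi\,P^j_S\chi\,d\mu\ge\int_{\mathcal D}\chi^2d\mu-\frac S2\int_{\mathcal D}|\nabla\chi|^2d\mu.$$
Combining this with (5), (6) and $\nu\le A\mu$,
$$\int H(S,u)\,\nu(du)\ge\nu(K_1)\pi_c(h)-3\varepsilon.\tag{7}$$

The function $H$ solves $\partial_\tau H=\mathcal LH-jVH$ with the Neumann boundary condition. Its initial value has compact support in $\mathcal D$, so it is smooth on $[0,S]\times\overline{\mathcal D}$ (Ladyzhenskaya et al., 1968, Ch. IV). Extend $H$ smoothly with compact support. Likewise, modify $r$ away from $\mathcal K$ so that $r\in C_c^\infty(\mathbb R^d)$.

**Step 6: a test function for the discrete chain.** Choose $\kappa>0$ such that $\kappa|r|\le\varepsilon$ and $\kappa|\mathcal Lr|\le\varepsilon/S$ on $\mathcal K$. With $r_-=\max(-r,0)$, set
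$$F(\tau,u)=H(S-\tau,u)+\kappa r(u)-2\big(r_-(u)/\delta\big)^3,\qquad \mathcal K_\delta=\mathcal K\cap\{r\ge-\delta\}.$$
On $\Gamma\cap\mathcal K$, the Neumann condition gives $\langle\nabla(H+\kappa r),\nabla q_i\rangle=\kappa|\nabla q_i|^2>0$. The gradient of the cubic term is a nonnegative multiple of $\nabla r$. By compactness, for small $\delta$ there is $c_0>0$ such that the following hold for all $\tau\in[0,S]$.

1. Each $u\in\mathcal K$ with $|r(u)|\le\delta$ has an index $i$ such that $q_i$ is smooth near $u$ and has the sign of $r$, all other margins are at least $c_0$, and
$$|\nabla q_i(u)|\ge c_0,\qquad\langle\nabla F(\tau,u),\nabla q_i(u)\rangle\ge c_0|\nabla q_i(u)|.$$
2. We have $F(\tau,\cdot)\le3\varepsilon$ on $\partial\mathcal K_\delta$, and $F(S,\cdot)\le h+2\varepsilon$ on $\mathcal K_\delta$.

For item 2, note that $\mathcal K_\delta$ decreases to $\mathcal K\cap\overline{\mathcal D}$ as $\delta\downarrow0$. So for small $\delta$ we have $H\le2\varepsilon$ on $\partial\mathcal K\cap\mathcal K_\delta$, while $H\le2$ and $H(0,\cdot)\le h+\varepsilon$ on $\mathcal K_\delta$. The rest of $\partial\mathcal K_\delta$ lies in $\{r=-\delta\}$, where the cubic term equals $-2$.

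Put $\tau_k=\log(k/s)$ and $t=\lfloor e^Ss\rfloor$. The function $F$ is $C^2$ with bounded Lipschitz derivatives. For $s\le k<t$ and conditionally on $U_k=u\in\mathcal K_\delta$, a Taylor expansion of (4) gives
$$\mathbb E F(\tau_{k+1},U_{k+1})-F(\tau_k,u)=\frac{\langle\nabla F,\mathbb ED_k\rangle}{\sqrt{k+1}}+\frac{(\partial_\tau+\mathcal L)F}{k}+O\Big(\frac{\mathbb E|D_k|}{k}+k^{-\frac32}\Big).\tag{8}$$
Here we used that $D_k$ is bounded and independent of $\xi_{k+1}$.

We claim that, for large $s$, the right side is at least $-\varepsilon/(Sk)-O(k^{-3/2})$. Where $r>0$, we have $(\partial_\tau+\mathcal L)F=jVH+\kappa\mathcal Lr\ge-\varepsilon/S$. There are three cases.

- If $r(u)>\delta$, then $D_k=O(k^{-2})$ and the claim follows.
- If $0<r(u)\le\delta$, item 1 gives $D_k=\zeta_k\nabla q_i(u)/|\nabla q_i(u)|+O(k^{-2})$ with $\zeta_k\ge0$. The terms of (8) that contain $\zeta_k$ sum to at least $\mathbb E\zeta_k\,(c_0/\sqrt{k+1}-C/k)$, which is nonnegative.
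- If $-\delta\le r(u)\le0$, the same decomposition holds and $\mathbb E\zeta_k\ge(\gamma/n)\min(\omega,\psi_0c_0)$. The first term of (8) is then at least $c/\sqrt k$, and it dominates all the others.

Stop the chain at time $t$ or at its first exit from $\mathcal K_\delta$, whichever comes first. Summing the claim shows that, from any $u\in K_1$, the expected final value of $F$ is at least $H(S,u)-\varepsilon-o(1)$.

The largest step before stopping has expectation $O(\sqrt{\log s/s})$. By item 2 and $h\ge0$, the expected final value of $F$ is therefore at most $\mathbb Eh(U_t)+3\varepsilon+o(1)$. Thus
$$\mathbb E[h(U_t)\mid U_s=u]\ge H(S,u)-4\varepsilon-o(1)$$
uniformly on $K_1$. Integrating against $\nu$ and using (7) proves the lemma. ∎

**End of the proof of Theorem 2.** Choose $\chi_0\in C_c^\infty(\Omega_c;[0,1])$, equal to $1$ near $K$, with $\pi_c(\chi_0)\ge1-\varepsilon$. Let $K_1=\operatorname{supp}\chi_0$. Take $\tau_0$ small enough that Lemma 2 applies on $K_1$ and
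$$\inf_{u\in K}Q_{\tau_0}(u,K_1)\ge1-\varepsilon,\qquad\|(\chi_0\pi_c)Q_{\tau_0}-\chi_0\pi_c\|_{L^1}\le\varepsilon.$$
The measures $Q_{\tau_0}(u,\cdot)|_{K_1}$, for $u\in K$, are bounded by $A\mu$ for a common $A$. Take $S_0$ from Lemma 3 and put $M_0=e^{S_0+2\tau_0}$.

By passing to subsequences, it suffices to treat $s\to\infty$ with $t/s\to e^{S+2\tau_0}$ for some $S\ge S_0$. Split $[s,t]$ at $s'=\lfloor e^{\tau_0}s\rfloor$ and at $\lfloor e^Ss'\rfloor$.

For a Borel set $Z$, let $h_Z=\chi_0\,Q_{\tau_0}\mathbf 1_Z$. These smooth functions are uniformly Lipschitz and supported in $K_1$. They are therefore totally bounded in the supremum norm, and Lemma 3 holds uniformly in $Z$. Apply Lemma 2 on the two outer intervals and Lemma 3 on the middle one:
$$\mathbb P(U_t\in Z\mid U_s=u)\ge(1-\varepsilon)\pi_c(h_Z)-9\varepsilon-o(1)\ge\pi_c(Z)-12\varepsilon-o(1).$$
This is uniform in $u\in K$ and $Z$. Replacing $\varepsilon$ by $\varepsilon/13$ finishes the proof. ∎

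### B.3 Proof of Theorem 3

Part (a) is contained in Lemma 1.

**Part (b).** Choose a compact $K'$ with $K\subset K'\subset\Omega_c$ and $\pi_c(K')\ge1-\varepsilon$. Let $M$ be an integer larger than the $M_0$ that Theorem 2 gives for $K'$. Write $a_t=\nu_t(K')$ and $s=\lfloor t/M\rfloor$.

For large $t$, splitting on the event $\{U_s\in K'\}$ gives $\nu_t=a_s\tilde\pi_t+\nu_t'$, where $\mathrm{TV}(\tilde\pi_t,\pi_c)\le\varepsilon$ and $\nu'_t\ge0$. Consequently $\nu'_t(K')\le a_t-a_s+2\varepsilon$.

For $Z\subset K$, the function $\mathbf 1_Z-\pi(Z\mid K)\mathbf 1_K$ has oscillation at most one, vanishes outside $K$, and has mean zero under $\pi_c$. Hence
$$\sup_{Z\subset K}|\nu_t(Z)-\nu_t(K)\pi(Z\mid K)|\le a_t-a_{\lfloor t/M\rfloor}+3\varepsilon.$$
Since $\sum_{t:\lfloor t/M\rfloor=s}1/t=1/s+O(s^{-2})$, the sum $\sum_{M\le t\le T}(a_t-a_{\lfloor t/M\rfloor})/t$ is bounded in $T$. The upper limit in (b) is therefore at most $3\varepsilon$, for every $\varepsilon>0$.

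**Part (c).** Convergence implies (ND), because $\pi(m\le\eta)\to0$ as $\eta\to0$.

Conversely, assume (ND). By Lemma 1, there are $\eta$ and $R$ such that the compact set $K=\{m\ge\eta,\ |u|\le R\}$ has average mass at least $1-\varepsilon$ over $(T,2T]$, for all large $T$. Take $M_0$ from Theorem 2 and $T=\lfloor t/(2M_0)\rfloor$. For large $t$, some $s\in(T,2T]$ satisfies $\nu_s(K)\ge1-\varepsilon$, and $M_0\le t/s\le3M_0$. Theorem 2 then gives $\mathrm{TV}(\nu_t,\pi)\le2\varepsilon$. ∎

### B.4 Proof of Theorem 4

**Connectedness.** Under (A4), the function $m$ is $G$-Lipschitz and
$$m(w+av)\ge m(w)+\beta a\qquad(a\ge0).\tag{9}$$
For $u\in\Omega$ and large $a$, the segments from $u$ to $u+av$ and from $u+av$ to $av$ lie in $\Omega$. So does the ray $\{av:a>0\}$. Hence $\Omega$ is connected.

**Non-degeneracy.** We first use the perceptron argument, as Brutzkus et al. (2018) do for noiseless SGD. Since $\langle D_k,v\rangle\ge(\beta/G)|D_k|$, Lemma 1 gives
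$$\sum_{k<2T}\mathbb E|D_k|\le\frac G\beta\,\mathbb E\langle w_{2T}-w_0,v\rangle\le C\sqrt T.\tag{10}$$

Next we isolate a short Gaussian increment, following an idea of Fournier and Printems (2010). Let $\eta\in(0,1)$ and $j=\lceil\eta^{4/3}T\rceil$. For $T<t\le2T$, write
$$w_t=w_{t-j}+Z_t+A_t,\qquad A_t=\sum_{t-j\le k<t}D_k,$$
where $Z_t\sim\mathcal N(0,jI_d)$ is independent of $w_{t-j}$. Then
$$\mathbb P(|m(U_t)|\le\eta)\le\mathbb P\big(|m(w_{t-j}+Z_t)|\le(\sqrt2+G)\eta\sqrt T\big)+\frac{\mathbb E|A_t|}{\eta\sqrt T}.$$
Condition on $w_{t-j}$ and on the part of $Z_t$ orthogonal to $v$. By (9), the event on the right confines $\langle Z_t,v\rangle$ to an interval of length $C\eta\sqrt T$. Its probability is thus at most $C\eta\sqrt{T/j}\le C\eta^{1/3}$.

By (10), the average over $t$ of the last term is at most $Cj/(\eta T)=C\eta^{1/3}+o(1)$. This proves (ND), and Theorem 3(c) gives convergence in total variation.

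**Averages.** We may assume $\pi(h)=0$ and $|h|\le1$. Choose a compact $K\subset\Omega$ with $\pi(K)\ge1-\varepsilon$, and an integer $M\ge M_0$. For large $t$ and any $s\le\lfloor t/M\rfloor$, the Markov property and Theorem 2 give
$$|\mathbb E\,h(U_s)h(U_t)|\le\mathbb E\big|\mathbb E[h(U_t)\mid U_{\lfloor t/M\rfloor}]\big|\le4\varepsilon.$$
The remaining pairs $s\le t\le T$ have total weight $\sum1/(st)=O(\log T)$. So the second moment of the logarithmic average has upper limit at most $4\varepsilon$. ∎

**Remark (ND can fail without A4).** Take $n=1$, $w=(w',w'')\in\mathbb R^2\times\mathbb R^5$ and $q_1(w)=\max(-|w'|,\,|w'|-|w''|)$. Then (A1) and (A3) hold, and $\Omega$ is connected.

In the region $2|w'|<|w''|$, the chain agrees with the one driven by the margin $-|w'|$. For that chain, $w'$ has an inward drift, and the exponential moment argument of Appendix A gives $|w'_t|=O(\log t)$ almost surely. Meanwhile $w''$ is a free random walk, so $\mathbb P(|w''_t|\le t^{1/4})=O(t^{-5/4})$ uniformly in its starting point. If $w_0'=0$ and $|w_0''|$ is large, the chain therefore stays in the region forever with probability close to one. On that event, $m(U_t)\to0$.

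### B.5 Proof of Proposition 1

Each model is locally Lipschitz, semialgebraic and homogeneous, with the second term in (iii) set to zero at $W=0$. We use two facts: leaky ReLU is a piecewise linear bijection, and a semialgebraic null set has codimension at least one.

**(A3) for model (i).** Write $q_i=y_i\langle a,\phi_i(W)\rangle$, where $\phi_i$ is the last hidden representation of $x_i$. Let $\mathcal E$ be the set of $W$ for which some preactivation vanishes or two of the $\phi_i$ are parallel.

If $p,p'$ are linearly independent, the map $W_l\mapsto(W_lp,W_lp')$ is a linear surjection. Since the widths are at least two, induction over the layers shows that $\mathcal E$ is null. Outside $\mathcal E$, each $q_i$ is locally polynomial and $\nabla_aq_i\ne0$. So $\Sigma$ is covered by sets of three kinds:
$$\{\phi_i=0\},\qquad\{W\in\mathcal E,\ \phi_i\ne0,\ \langle a,\phi_i\rangle=0\},\qquad\{W\notin\mathcal E,\ \langle a,\phi_i\rangle=\langle a,\phi_j\rangle=0\}\ \ (i\neq j).$$
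The last two have codimension at least two. So does the first, because the earliest layer at which the representation vanishes must satisfy at least two independent linear equations.

**(A3) and (A4) for models (ii) and (iii).** In (ii), the preactivation vectors of any two inputs are independent linear functions of the weights. After the activation is applied, the equation $q_i=0$ is linear. It is independent of $q_j=0$, and of the vanishing of any single preactivation of $x_i$. This gives (A3).

In (iii), the network term is smooth outside a closed semialgebraic set of $W$ of positive codimension. The equation $q_i=0$ is a nontrivial affine equation in $\theta$, and any two of these equations are independent. This gives (A3) again.

Let $v^*$ separate the data. In (ii), move the weights of neuron $j$ along $\operatorname{sign}(a_j)v^*$. In (iii), move $\theta$ along $v^*$. In both cases every margin increases at a rate bounded below, which is (A4).

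**Connectedness.** These arguments follow the approach of Nguyen (2019).

Suppose first that there is one hidden layer, of width at least $2n$. Keeping the training outputs fixed, move $a$ linearly to a vector with at most $n$ nonzero entries. The incoming weights of inactive neurons can now move freely. An active neuron can be relocated to an inactive slot by copying its incoming weights and then transferring its output weight. So any two interpolators can be brought to disjoint supports and equal hidden weights. Interpolating their output weights then stays in $\Omega$.

Suppose next that the inputs are linearly independent and the hidden widths strictly decrease. Let $\Theta$ be the set of parameters above the first layer for which every matrix, including $a^\top$, has full row rank. Its complement has codimension at least two, so $\Theta$ is open, dense and connected.

For fixed parameters in $\Theta$, the map from the first layer to $(q_1,\dots,q_n)$ is a composition of linear surjections and homeomorphisms. The preimage of the positive orthant is therefore nonempty and connected. Thus the part of $\Omega$ above $\Theta$ projects onto $\Theta$ by an open map with connected fibers, and so is connected. It is dense in $\Omega$, which is therefore connected too. ∎
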